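# WHEN CAN INDEPENDENT NOISE INCREASE VAREXTROPY? SHARP BOUNDS WITH APPLICATION TO THE EXPONENTIAL AR(1) MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding an independent variable $Y$ to $X$ never lowers the extropy $J$. We ask what it does to the varextropy $VJ$. Suppose that $X$ has a cube-integrable density that is log-concave, log-convex on a half-line, or a normal scale mixture. We prove that $VJ(X+Y)\le VJ(X)$ for every independent $Y$ if and only if $VJ(X)\ge J^2(X)/3$. All the log-convex laws pass this test, and the only log-concave laws that pass it are the one- and two-sided exponential laws. For log-concave $X$ we obtain the sharp inequality $4VJ(X+Y)\le VJ(X)+J^2(X)$. For the other two classes we find the exact supremum over $Y$. Consequently, an autoregression with additive exponential innovations never has larger varextropy, or residual varextropy, than its innovations. With gamma innovations of shape 2, a weakly correlated AR(1) process does have larger varextropy.

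*Keywords:* Varextropy, Convolution, Log-concave density, Log-convex density, Autoregressive model.

*2020 MSC:* Primary 60E15, 94A17.

## 1. Introduction

Throughout, $X$ is a real random variable with distribution function $F$, survival function $\bar F$ and density $f\in L^3(\mathbb R)$. For a nonnegative function $u$, write

$$Q_p(u)=\int u^p(x)\,dx,\qquad \Lambda(u)=Q_3(u)-Q_2(u)^2 .$$

The extropy of Lad et al. [13] and the varextropy of Vaselabadi et al. [16] are

$$J(X)=-\tfrac12Q_2(f),\qquad VJ(X)=\tfrac14\operatorname{Var}f(X)=\tfrac14\Lambda(f). \tag{1}$$

Both are unchanged by translations and reflections. The residual and past varextropies at time $t$ are the varextropies of $X_t=[X-t\mid X>t]$ and $X_{[t]}=[X\mid X\le t]$.

Zamini et al. [18] proposed kernel estimators of these quantities for dependent data. They tested their varextropy estimators on the model

$$X_n=\rho X_{n-1}+\epsilon_n \tag{2}$$

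with exponential innovations. Their experiment raises a question about the target itself: how does serial dependence change varextropy? In (2), an observation is an innovation plus an independent variable. If $Y$ is independent of $X$ and $g$ is the density of $X+Y$, Plancherel's identity gives

$$Q_2(g)\le Q_2(f),\quad\text{with equality only if } Y \text{ is constant.} \tag{3}$$

Thus extropy can only increase. The integral $Q_3$ decreases as well, so the two terms of $\Lambda$ compete. This motivates the following definition.

**Definition 1.1.** The variable $X$ is *maximal* if $VJ(X+Y)\le VJ(X)$ for every random variable $Y$ independent of $X$.

To our knowledge, this property has not been studied. Goodarzi [10] gave bounds for varextropy and its weighted versions. Di Crescenzo et al. [7] studied stochastic orderings of $f(X)$, and Arıkan [2] proved that varentropy decreases under the polar transform. Lewis and Thompson [14] connected log-concavity with the property that every $X+Y$ is more dispersed than $X$.

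The closest inequality to ours is that of Favard [8] for concave functions. It implies

$$VJ(X)\le \tfrac13J^2(X)\quad\text{for log-concave } f, \tag{4}$$

and Fradelizi et al. [9] give a multivariate form. Inequality (4) cannot be applied to $X+Y$ for an arbitrary $Y$, because the sum need not be log-concave or even unimodal.

We place no assumption on $Y$, and we consider three alternative conditions on $X$:

**C₁:** $f$ is log-concave.

**C₂:** $f$ vanishes on $(-\infty,0]$ and is positive and log-convex on $(0,\infty)$.

**C₃:** $X=\sigma N$, where $N$ is standard normal and $\sigma>0$ is a random variable independent of $N$.

Our main result is that, under any one of them, $X$ is maximal exactly when $VJ(X)\ge J^2(X)/3$. The exponential law lies on the boundary of this criterion. Section 2 proves the result, together with an extension of (4) to arbitrary $Y$. Section 3 treats residual and past varextropy, and Section 4 contains examples and the application to (2).

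## 2. Convolution bounds for varextropy

In this section, $Y$ is independent of $X$ and $g(x)=Ef(x-Y)$ is the density of $X+Y$. We abbreviate $Q_p(f)$ to $Q_p$ and put

$$B(X)=\frac14\max_{0\le w\le1}\left(w^3Q_3-w^4Q_2^2\right). \tag{5}$$

The polynomial in (5) increases strictly up to $w=3Q_3/(4Q_2^2)$ and decreases strictly afterwards. Since $Q_2^2=4J^2(X)$ and $Q_3=4\{VJ(X)+J^2(X)\}$,

$$B(X)=\begin{cases}VJ(X), & VJ(X)\ge J^2(X)/3,\\[4pt] \dfrac{27\,\{VJ(X)+J^2(X)\}^4}{256\,J^6(X)}, & VJ(X)<J^2(X)/3.\end{cases} \tag{6}$$

In the second case $B(X)>VJ(X)$. Our first theorem needs no shape condition.

**Theorem 2.1.** *For every density $f\in L^3$, we have $\sup_Y VJ(X+Y)\ge B(X)$. In particular, a maximal $X$ satisfies $VJ(X)\ge J^2(X)/3$.*

*Proof.* Let $Y$ equal $0$ with probability $w$ and be uniform on $[0,n]$ otherwise. By Young's inequality, $\|g-wf\|_p\le n^{1/p-1}$ for $p=2,3$. Hence $\Lambda(g)\to w^3Q_3-w^4Q_2^2$ as $n\to\infty$. □

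Under C₁ or C₂, define $I(u)=f(F^{-1}(u))$ for $0<u<1$. Its right derivative is that of $\log f$, evaluated at $F^{-1}(u)$. So $I$ is concave under C₁, as in Bobkov [5], and convex under C₂. If $U$ is uniform on $(0,1)$, then $f(X)$ has the law of $I(U)$. Therefore

$$Q_2=\int_0^1I(u)\,du,\qquad Q_3=\int_0^1I^2(u)\,du. \tag{7}$$

For the log-concave case we need two lemmas. The first says that $g$ must spend a definite amount of probability in passing from one level to another.

**Lemma 2.2.** *Assume C₁, and suppose that $g$ is continuous and tends to $0$ at $\pm\infty$. Put $W=g(X+Y)$. Then, for $0<a<b\le\max g$,*

$$P(a<W<b)\ge P\big(f(X)<b-a\big). \tag{8}$$

*Proof.* Set $I(0)=I(1)=0$, so that $I$ is concave on $[0,1]$, and use the version $f=I\circ F$ of the density. A concave function vanishing at $0$ is subadditive. Applying this to $I$ and to $I(1-\cdot)$ gives, for $0\le u\le u'\le1$,

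$$I(u')-I(u)\le I(u'-u),\qquad I(u)-I(u')\le I\big(1-(u'-u)\big).$$

Let $x<x'$, substitute $u=F(x-Y)$ and $u'=F(x'-Y)$, and take expectations. With $h=P(x<X+Y<x')$, Jensen's inequality yields

$$g(x')-g(x)\le I(h),\qquad g(x)-g(x')\le I(1-h). \tag{9}$$

By continuity, there are points $x_1<x_2\le x_3<x_4$ with $g(x_1)=g(x_4)=a$ and $g(x_2)=g(x_3)=b$, such that $a<g<b$ on $(x_1,x_2)$ and on $(x_3,x_4)$. Let $h_1$ and $h_2$ be the probabilities of these two intervals under $g$. Then

$$h_1+h_2\le P(a<W<b)\le1.$$

By (9), both $I(h_1)$ and $I(1-h_2)$ are at least $b-a$. Concavity gives $I\ge b-a$ on $[h_1,1-h_2]$. Hence $P(I(U)<b-a)\le h_1+h_2$. □

The second lemma converts such information into a variance bound. The pairing of points in its proof is the one used in the Korneichuk–Stechkin lemma [12].

**Lemma 2.3.** *Let $q$ be continuous and strictly increasing on $[0,1]$, and let $\omega\ge0$ be measurable. If $q(p')-q(p)\le\omega(p'-p)$ whenever $0<p<p'<1$, then*

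$$\operatorname{Var}q(U)\le\frac14\int_0^1\omega^2(h)\,dh .$$

*Proof.* We may assume that $\int_0^1q=0$. Let $p_0$ be the zero of $q$ and put $H(p)=-\int_0^pq$. The function $H$ increases from $0$ to $y_0=H(p_0)$ and then decreases to $0$.

For $0<y<y_0$, let $a(y)<p_0<b(y)$ be the two solutions of $H(p)=y$. Put $u=-q(a(y))>0$ and $v=q(b(y))>0$. Then $a'=1/u$ and $b'=-1/v$. Changing variables on each side of $p_0$ gives

$$\int_0^1q^2(p)\,dp=\int_0^{y_0}(u+v)\,dy. \tag{10}$$

The length $\ell=b-a$ decreases from $1$ to $0$, with $|\ell'|=1/u+1/v$. By hypothesis, $u+v\le\omega(\ell)$. Therefore

$$4(u+v)\le(u+v)^2\left(\frac1u+\frac1v\right)\le\omega^2(\ell)\,|\ell'|.$$

Integrate over $y$ and use (10). □

We call $X$ *two-sided exponential* if it has the law of $c+aE_1-bE_2$, where $E_1,E_2$ are independent standard exponential variables, $a,b\ge0$ and $a+b>0$. This family includes the exponential and Laplace laws.

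**Theorem 2.4.** *Under C₁, every $Y$ independent of $X$ satisfies*

$$VJ(X+Y)\le\frac{VJ(X)+J^2(X)}{4}\le\frac{J^2(X)}3. \tag{11}$$

*Moreover, $X$ is maximal if and only if it is two-sided exponential. For such $X$, both inequalities in (11) are equalities when $Y$ is constant, and $VJ(X+Y)<VJ(X)$ otherwise.*

*Proof.* Adding a small independent normal variable to $Y$ changes $g$ arbitrarily little in $L^2$ and $L^3$. In proving (11), we may therefore assume that $g$ is positive, real analytic and vanishes at infinity. Its level sets are then countable, so $W=g(X+Y)$ has no atoms and has support $[0,\max g]$. The quantile function $q$ of $W$ is thus continuous and strictly increasing.

Let $\omega(h)=\sup\{t:P(f(X)<t)\le h\}$, which is a quantile function of $f(X)$. Lemma 2.2, with $a=q(p)$ and $b=q(p')$, gives

$$q(p')-q(p)\le\omega(p'-p),\qquad 0<p<p'<1. \tag{12}$$

By Lemma 2.3,

$$\Lambda(g)=\operatorname{Var}W\le\tfrac14Ef^2(X)=\tfrac14Q_3 .$$

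This is the first inequality in (11). Its case $Y=0$ is (4), which gives the second.

Suppose now that $X$ is maximal. Theorem 2.1 and (4) force $3Q_3=4Q_2^2$. For $0<s<1$, define the tent function

$$\tau_s(u)=\min\left\{\frac us,\frac{1-u}{1-s}\right\},$$

and let $\tau_0(u)=1-u$ and $\tau_1(u)=u$. The nonnegative concave function $I$ has the representation $I=\int\tau_s\,\lambda(ds)$ on $(0,1)$. Here $\lambda(ds)=-s(1-s)I''(ds)$ on $(0,1)$, with atoms $I(0+)$ and $I(1-)$ at $0$ and $1$.

Every tent has integral $1/2$ and $L^2$ norm $1/\sqrt3$. With $M=\lambda([0,1])$, formula (7) and Minkowski's inequality give $Q_2=M/2$ and $Q_3\le M^2/3$. No two tents are proportional, so equality forces $I=M\tau_s$ for a single $s$. Solving $F'=M\tau_s(F)$ gives the two-sided exponential law with $a=(1-s)/M$ and $b=s/M$.

Conversely, for this law $f(X)$ is uniform on $(0,M)$, so $\omega(h)=Mh$. Take $g$ smoothed as above and put $\Delta=Q_2-Q_2(g)\in[0,M/2]$. By (12), the function $r(p)=Mp-q(p)$ is nondecreasing. It has integral $\Delta$ and satisfies $r(p)\le Mp$. Hence

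$$\operatorname{Var}r(U)\ge\int_0^{\Delta/M}(\Delta-Mp)^2dp=\frac{\Delta^3}{3M}.$$

Since $q$ and $r$ are both nondecreasing, $\operatorname{Cov}(q(U),r(U))\ge0$. It follows that

$$\Lambda(f)=\operatorname{Var}(MU)\ge\Lambda(g)+\frac{\Delta^3}{3M}.$$

This inequality persists when the smoothing is removed. Together with (3) and $3Q_3=4Q_2^2$, it proves the remaining assertions. □

Under C₂ and C₃ we use a different method, based on products of translates of $f$. Put

$$\kappa=\frac{\|f^2\|_{3/2}}{\|f^2\|_1}=\frac{Q_3^{2/3}}{Q_2}.$$

**Lemma 2.5.** *The inequality $\|\varphi\|_{3/2}\le\kappa\|\varphi\|_1$ holds in each of the following cases:*

*(i) C₂ holds and $\varphi(x)=f(x+s)f(x+s')\mathbf 1\{x>0\}$, with $s,s'\ge0$;*

*(ii) C₃ holds and $\varphi(x)=f(x-y)f(x-y')$, with $y,y'\in\mathbb R$.*

*Proof.* For a probability density $u$, let $K_u(z)$ be the supremum of $\int_Au$ over sets $A$ of Lebesgue measure $z$. We have

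$$\int(u-c)_+\,dx=\sup_{z\ge0}\{K_u(z)-cz\}\quad(c>0),\qquad u^{3/2}=\frac34\int_0^\infty(u-c)_+\,c^{-1/2}dc .$$

So $K_u\le K_v$ implies $\|u\|_{3/2}\le\|v\|_{3/2}$. It suffices to prove $K_u\le K_v$ for $u=\varphi/\|\varphi\|_1$ and $v=f^2/Q_2$.

(i) An integrable log-convex function on $(0,\infty)$ is nonincreasing. Hence $u$ and $v$ are nonincreasing there, and $K_u,K_v$ are their distribution functions. Log-convexity also makes $f(x+s)/f(x)$ nondecreasing in $x$. Thus $u/v$ is nondecreasing, which gives $K_u\le K_v$.

(ii) Write $f(x)=\int e^{-tx^2}\nu(dt)$ for a σ-finite measure $\nu$ on $(0,\infty)$, and let $\gamma_t(x)=\sqrt{t/\pi}\,e^{-tx^2}$. Define the probability measure

$$\Pi(dt,dt')=Q_2^{-1}\sqrt{\frac{\pi}{t+t'}}\;\nu(dt)\,\nu(dt').$$

Completing the square gives

$$v(x)=E_\Pi\,\gamma_{t+t'}(x),\qquad u(x)=\frac{E_\Pi\big[D\,\gamma_{t+t'}(x-c)\big]}{E_\Pi D},$$

where

$$c=\frac{ty+t'y'}{t+t'},\qquad D=\exp\left\{-\frac{tt'}{t+t'}(y-y')^2\right\}.$$

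Put $L_z=\int_{-z/2}^{z/2}\gamma_{t+t'}(x)\,dx$. Among sets of measure $z$, a normal density gives the greatest mass to the interval centred at its mean. Therefore

$$K_v(z)=E_\Pi L_z,\qquad K_u(z)\le \frac{E_\Pi[DL_z]}{E_\Pi D}.$$

We now use the following result of Karlin and Rinott [11]. If a law on $\mathbb R^2$ has a density with respect to a product measure that is totally positive of order two, then bounded coordinatewise nondecreasing functions are nonnegatively correlated under that law. This applies to $\Pi$, because $\partial_t\partial_{t'}\log (t+t')^{-1/2}>0$. The function $L_z$ is nondecreasing in each coordinate and $D$ is nonincreasing. Hence $E_\Pi[DL_z]\le E_\Pi D\cdot E_\Pi L_z$, as required. □

**Theorem 2.6.** *Let $f\in L^3$ satisfy C₂ or C₃. Then every $Y$ independent of $X$ satisfies*

$$\frac{\|g\|_3}{\|f\|_3}\le\frac{\|g\|_2}{\|f\|_2}, \tag{13}$$

*and*

$$\sup_YVJ(X+Y)=B(X). \tag{14}$$

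*If $VJ(X)\ge J^2(X)/3$, then $VJ(X+Y)<VJ(X)$ for every nonconstant $Y$. Under C₂, the condition $VJ(X)\ge J^2(X)/3$ always holds.*

*Proof.* Let $Y'$ be an independent copy of $Y$, so that $g^2(x)=E[f(x-Y)f(x-Y')]$. Each product inside the expectation is a translate of a function covered by Lemma 2.5. Minkowski's inequality gives

$$\|g\|_3^2=\|g^2\|_{3/2}\le\kappa\,E\|f(\cdot-Y)f(\cdot-Y')\|_1=\kappa\|g\|_2^2, \tag{15}$$

which is (13). Put $w=\|g\|_2/\|f\|_2$. Then $w\le1$ by (3), and (13) gives

$$\Lambda(g)\le w^3Q_3-w^4Q_2^2. \tag{16}$$

Together with Theorem 2.1, this proves (14). If $3Q_3\ge4Q_2^2$, the right side of (16) is strictly increasing on $[0,1]$, so the strict inequality follows from (3).

Under C₂, the function $\tilde I(p)=I(1-p)$ is convex and nondecreasing, with $\tilde I(0+)=0$. Hence $\tilde I(p)/p$ is nondecreasing. The function $\tilde I(p)-2Q_2p$ has integral zero, so it is nonpositive up to some point and nonnegative afterwards. Multiplying it by the nondecreasing function $\tilde I(p)+2Q_2p$ and integrating gives $Q_3-\frac43Q_2^2\ge0$. □

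Two special cases of (13) have classical counterparts. For exponential $f$, it is a form of the embedding inequality between Lorentz spaces [15, Chapter V]. For normal $f$, it is a real analogue of Carlen's inequality for entire functions [6].

Theorems 2.1, 2.4 and 2.6 give the announced criterion. Under C₁, we use the fact, shown in the proof of Theorem 2.4, that equality in (4) characterizes the two-sided exponential laws.

**Corollary 2.7.** *Let $f\in L^3$ satisfy C₁, C₂ or C₃. Then $X$ is maximal if and only if $VJ(X)\ge J^2(X)/3$. In that case, adding any nonconstant independent variable strictly lowers the varextropy.*

## 3. Convolution bounds for residual and past varextropy

In this section, we show that under C₂ the bound survives conditioning on survival to any age.

**Theorem 3.1.** *Let $f\in L^3$ satisfy C₂, and let $Z=X+Y$ with $Y$ independent of $X$. Then $VJ(Z_t)\le VJ(X)$ for every real $t$.*

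*Proof.* Note that $P(Z>t)>0$. For $s\ge0$, let $f_s(x)=f(x+s)\mathbf 1\{x>0\}/\bar F(s)$ be the residual density. With $s=(t-y)_+$,

$$f(x-y)\mathbf 1\{x>t\}=\bar F(s)\,f_s\big(x-\max\{y,t\}\big).$$

Hence the density $g_t$ of $Z_t$ is a probability mixture of translates of the densities $f_s$. The product of two such translates is a multiple of a translate of a function in Lemma 2.5(i). The argument in (15) therefore proves (13) for $g_t$. So (16) holds for $g_t$, with $w=\|g_t\|_2/\|f\|_2$.

It remains to check that $w\le1$. Put $S=\bar F(s)$. Convexity of $\tilde I$ gives $\tilde I(Sp)\le S\tilde I(p)$, and hence

$$Q_2(f_s)=\frac1{S^2}\int_0^S\tilde I(p)\,dp=\frac1S\int_0^1\tilde I(Sp)\,dp\le Q_2.$$

Minkowski's inequality now gives $w\le1$. Thus $VJ(Z_t)\le B(X)=VJ(X)$. □

**Remark 3.2.** No such bound holds for past varextropy. If $X$ and $Y$ are standard exponential, then $Z$ has density $xe^{-x}$. As $t\downarrow0$, the density of $Z_{[t]}/t$ converges uniformly to $2x$ on $(0,1)$. Therefore $VJ(Z_{[t]})\sim1/(18t^2)\to\infty$.

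## 4. Examples and application to the AR(1) model

In this section, we apply the criterion to standard families and then to autoregressions.

Gamma and Weibull densities with shape $k$ belong to $L^3$ when $k>2/3$. They are log-convex for $k\le1$ and log-concave for $k\ge1$. Within the range $k>2/3$, they are therefore maximal exactly when $k\le1$.

The density proportional to $e^{-|x|^\beta}$ satisfies C₃ for $0<\beta\le2$ [17] and C₁ for $\beta\ge1$. It has $Q_3/Q_2^2=(4/3)^{1/\beta}$, so it is maximal exactly when $\beta\le1$.

The Cauchy and logistic laws also satisfy C₃ [1]. Table 1 lists some exact values obtained from (6) and (14).

TABLE 1. Supremum of the factor by which independent noise can multiply varextropy

| Law of $X$ | $VJ(X)/J^2(X)$ | $\sup_Y VJ(X+Y)/VJ(X)$ |
|---|---|---|
| Cauchy | $1/2$ | $1$ |
| Exponential, Laplace | $1/3$ | $1$ |
| Logistic | $1/5$ | $2187/2000$ |
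| Normal | $2/\sqrt3-1$ | $(9+6\sqrt3)/16\approx1.212$ |

The next example shows that Corollary 2.7 needs a shape condition. It also shows that C₂ cannot be weakened to a decreasing hazard rate.

**Example 4.1.** Let $X$ have hazard rate $1$ on $(0,\log10)$ and hazard rate $c\in(0,1)$ afterwards. As $c\to0$, its density tends in $L^2$ and $L^3$ to $u(x)=e^{-x}\mathbf 1\{0<x<\log10\}$. With $v(x)=u(x+\log2)$, direct integration gives

$$3Q_3(u)=0.999,\quad 2Q_2(u)=0.99,\quad 3\int u^2v=0.496,\quad 2\int uv=0.48 .$$

Thus $3Q_3(u)>4Q_2(u)^2$, while

$$\frac{d}{d\delta}\Lambda\big((1-\delta)u+\delta v\big)\Big|_{\delta=0}=(0.496-0.999)-0.99\,(0.48-0.99)=0.0019>0 .$$

Fix a small $\delta>0$, and let $Y$ equal $-\log2$ with probability $\delta$ and $0$ otherwise. For all sufficiently small $c$, we have both $VJ(X)>J^2(X)/3$ and $VJ(X+Y)>VJ(X)$.

For autoregressions, Theorems 2.6 and 3.1 give the following result. It requires neither linearity, stationarity nor mixing.

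**Corollary 4.2.** *Let $X_n=Y_n+\epsilon_n$, where $Y_n$ is independent of $\epsilon_n$. Suppose that $\epsilon_n$ has a density in $L^3$ satisfying C₂. Then the varextropy of $X_n$ and all its residual varextropies are at most $VJ(\epsilon_n)$. If $Y_n$ is nonconstant, then $VJ(X_n)<VJ(\epsilon_n)$. For exponential innovations with mean $\theta$, the bound is $1/(48\theta^2)$.*

For other innovations the comparison can be reversed, even in the linear model.

**Theorem 4.3.** *Let $X^{(\rho)}$ have the stationary law of (2), where the innovations are independent with density $f(x)=xe^{-x}$, $x>0$. As $\rho\to0$,*

$$VJ(X^{(\rho)})=VJ(\epsilon_1)+\frac{\rho^2}{144}+o(\rho^2).$$

*Proof.* Up to translation, $X^{(\rho)}$ has the law of $\epsilon_0+Y$, where $Y=\sum_{k\ge1}\rho^k(\epsilon_k-2)$. We have $EY=0$ and $Y/\rho\to\epsilon_1-2$ in $L^2$. In particular, $EY^2\sim2\rho^2$.

Both $f$ and $f^2$ are absolutely continuous on $\mathbb R$, with square-integrable derivatives. The ratio $\|f(\cdot-y)-f+yf'\|_2/|y|$ is therefore bounded and tends to $0$ with $y$. It follows that $\|g-f\|_2=o(\rho)$, where $g$ is the density of $\epsilon_0+Y$.

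For $p=2,3$, the function $c_p(y)=\int f^{p-1}(x)f(x-y)\,dx$ has a bounded continuous second derivative, and $c_p''(0)=-(p-1)\int f^{p-2}(f')^2$. Since $f$ and $g$ are bounded by $1$,

$$Q_p(g)-Q_p(f)=p\{Ec_p(Y)-c_p(0)\}+o(\rho^2)=p\,c_p''(0)\rho^2+o(\rho^2).$$

Here $Q_2(f)=1/4$, $\int(f')^2=1/4$ and $\int f(f')^2=1/27$. Hence

$$\Lambda(g)-\Lambda(f)=\left(-\frac29+\frac14\right)\rho^2+o(\rho^2)=\frac{\rho^2}{36}+o(\rho^2).$$

Dividing by $4$ gives the assertion. □

Finally, we compute the size of the decrease in the exponential model. Let $0<\rho<1$, and let the innovations in (2) be independent exponential variables with mean $\theta$. The stationary law is that of $X^{(\rho)}=\theta\sum_{k\ge0}\rho^kE_k$. Write $(a;q)_n=\prod_{j=0}^{n-1}(1-aq^j)$. For $\theta=1$, the density is known to be [4]

$$\sum_{k\ge0}b_ke^{-x/\rho^k}\quad(x>0),\qquad b_k=\frac{(-1)^k\rho^{k(k-1)/2}}{(\rho;\rho)_\infty(\rho;\rho)_k}.$$

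Ramanujan's integral [3] and Gauss's product formula give

$$\int_0^\infty\frac{dt}{(-t^2;\rho^2)_\infty}=\frac\pi2\,\frac{(\rho;\rho^2)_\infty}{(\rho^2;\rho^2)_\infty}=\frac{\pi}{2\Theta(\rho)},\qquad \Theta(\rho)=\sum_{n\ge0}\rho^{n(n+1)/2}.$$

By Plancherel's identity, $J(X^{(\rho)})=-1/\{4\theta\,\Theta(\rho)\}$. Since $\sum|b_k|<\infty$, the cube of the density can be integrated term by term. This gives

$$VJ(X^{(\rho)})=\frac1{4\theta^2}\left[\sum_{i,j,k\ge0}\frac{b_ib_jb_k}{\rho^{-i}+\rho^{-j}+\rho^{-k}}-\frac1{4\Theta^2(\rho)}\right]. \tag{17}$$

At $\rho=0.2$, the value used in [18], formula (17) equals approximately $0.01061/\theta^2$. The innovations have varextropy approximately $0.02083/\theta^2$. A correlation of only $0.2$ thus nearly halves the varextropy.

**Remark 4.4.** Both varextropy estimators simulated in [18] are nonnegative. For the innovation density stated there, which has $\theta=3/2$, Corollary 4.2 shows that their biases cannot be below $-1/108$. Table 2 of [18] reports biases that level off near $-0.024$. For $\theta=2/3$, the stationary value (17) is about $0.0239$ and the innovation value is about $0.0469$, a gap of $0.023$. This suggests, but does not prove, that those biases were measured against the varextropy of innovations with rate $1.5$.

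## 5. Conclusion

For cube-integrable densities that are log-concave, log-convex on a half-line, or normal scale mixtures, comparing $VJ(X)$ with $J^2(X)/3$ decides whether independent noise can increase varextropy. The exponential law lies exactly at the threshold. With additive exponential innovations, dependence on the past can only lower the varextropy, whereas with gamma innovations of shape 2 it can raise it. Two questions are not settled here: the exact value of $\sup_YVJ(X+Y)$ for a general log-concave $X$, and whether (17) is decreasing on the whole interval $0<\rho<1$.

## References

[1] Andrews, D. F., & Mallows, C. L. (1974). Scale mixtures of normal distributions. Journal of the Royal Statistical Society, B 36, 99-102.

[2] Arıkan, E. (2016). Varentropy decreases under the polar transform. IEEE Transactions on Information Theory, 62, 3390-3400.

[3] Askey, R. (1980). Ramanujan's extensions of the gamma and beta functions. American Mathematical Monthly, 87, 346-359.

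[4] Bertoin, J., Biane, P., & Yor, M. (2004). Poissonian exponential functionals, q-series, q-integrals, and the moment problem for log-normal distributions. In Seminar on Stochastic Analysis, Random Fields and Applications IV, 45-56. Birkhäuser.

[5] Bobkov, S. (1996). Extremal properties of half-spaces for log-concave distributions. Annals of Probability, 24, 35-48.

[6] Carlen, E. A. (1991). Some integral identities and inequalities for entire functions and their application to the coherent state transform. Journal of Functional Analysis, 97, 231-249.

[7] Di Crescenzo, A., Paolillo, L., & Suárez-Llorens, A. (2021). Stochastic comparisons, differential entropy and varentropy for distributions induced by probability density functions. arXiv:2103.11038.

[8] Favard, J. (1933). Sur les valeurs moyennes. Bulletin des Sciences Mathématiques, 57, 54-64.

[9] Fradelizi, M., Madiman, M., & Wang, L. (2016). Optimal concentration of information content for log-concave densities. In High Dimensional Probability VII, 45-60. Birkhäuser.

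[10] Goodarzi, F. (2025). Some results about varextropy and weighted varextropy functions. arXiv:2506.22996.

[11] Karlin, S., & Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. Journal of Multivariate Analysis, 10, 467-498.

[12] Korneichuk, N. (1991). Exact Constants in Approximation Theory. Cambridge University Press.

[13] Lad, F., Sanfilippo, G., & Agrò, G. (2015). Extropy: complementary dual of entropy. Statistical Science, 30, 40-58.

[14] Lewis, T., & Thompson, J. W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. Journal of Applied Probability, 18, 76-90.

[15] Stein, E. M., & Weiss, G. (1971). Introduction to Fourier Analysis on Euclidean Spaces. Princeton University Press.

[16] Vaselabadi, N. M., Tahmasebi, S., Kazemi, M. R., & Buono, F. (2021). Results on varextropy measure of random variables. Entropy, 23, 356.

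[17] West, M. (1987). On scale mixtures of normal distributions. Biometrika, 74, 646-648.

[18] Zamini, R., Goodarzi, F., & Salimi, M. (2024). Nonparametric estimators for varextropy under α-mixing condition with appliction in exponential AR(1) model. Journal of Mahani Mathematical Research, 13(2), 547-563.
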